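\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.2cm]{geometry}
\newcommand{\bs}{\boldsymbol}
\renewcommand{\hat}{\widehat}
\newcommand{\GG}{{\mathscr G}}
\newcommand{\PP}{{\mathscr P}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[Identifying Stationary Ergodic Graph Dynamics]{Identifying Stationary Ergodic Graph Dynamics from Population Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $M$ individuals performing lazy random walks on an unobserved dynamic graph with $n$ vertices, and we observe only how many of them are at each vertex at each time. The graph process is stationary and ergodic, and the edges that ever appear form a connected graph. The dependence between edges and over time is arbitrary. We prove that, for fixed $n$ and all but finitely many $M$, one trajectory of counts determines the entire law of the graph process, and we construct a strongly consistent estimator of its finite-dimensional distributions. The smallest $M$ that identifies all such laws lies between $2^{n/2}-1$ and $2^{O(n\log^2 n)}$, whereas $\binom n2$ individuals suffice if they can be tracked. For graphs that are resampled independently from an unknown distribution, the smallest $M$ lies between $2^{n/4}-1$ and $2^n-n-1$. The main tool is a congruence, modulo a prime $q>n$, between the transition probabilities of an anonymous population and those of distinguishable groups whose sizes are the base-$q$ digits of $M$.
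\end{abstract}

\maketitle

\section{Introduction}

Many networks change on the same time scale as the processes they carry \cite{HS}. Statistical work on such networks usually starts from some observation of the network itself. For instance, the on- and off-times of the edges can be estimated from subgraph counts \cite{MW}, and the parameters of maximum-entropy dynamics from degree statistics \cite{GMPW}. Often, however, the only data come from a process that runs \emph{on} the network.

Braunsteins, Mandjes and Montalescot \cite{BMM} introduced a basic model for this situation. A population of $M$ walkers moves over a hidden dynamic graph on $n$ vertices, and the data are the numbers of walkers at the vertices. Their graph is an Erd\H{o}s--R\'enyi graph that is resampled at every step, and they give two consistent and asymptotically normal estimators of its edge probability $p$. The question behind their work is much broader: how much can population counts reveal about a dynamic network? Features such as clustering, persistent links and bursts of activity involve dependence between edges and over time, and none of these is present in a resampled Erd\H{o}s--R\'enyi graph.

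There are several reasons to expect a modest answer. The walkers are anonymous, so a change in the counts rarely shows which edges were used. The same walkers must serve at all times, although the graph may have unbounded memory. One well-connected graph can spread them so evenly that their next step says little. Finally, their positions are correlated with the past of the graph, and hence with its future.

In this paper we show that the counts can nevertheless determine \emph{the whole law} of the graph process. We keep the walker dynamics and the observation scheme of \cite{BMM}. Of the graph process we assume only that it is stationary and ergodic, and that the edges that ever appear form a connected graph. Call $M$ \emph{universal} if the counts of $M$ walkers distinguish any two such laws. Our main result, Theorem~\ref{Tmain}, states that for each $n\ge3$ all but finitely many $M$ are universal, and that the smallest universal size $M_n^\star$ satisfies
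\[2^{n/2}-1<M_n^\star\le 2^{O(n\log^2n)}.\]
Thus the required population does not depend on the memory of the graph, and its logarithm is determined up to a factor $O(\log^2 n)$. The upper bound comes with a strongly consistent estimator of every finite-dimensional probability and, for Markovian dynamics of known order, with asymptotically normal estimators of the transition probabilities. Below the lower bound, even the model of \cite{BMM} is imitated exactly by a different graph process. The exponential cost is due to anonymity, since $\binom n2$ tracked walkers suffice. For graphs that are resampled independently from an unknown distribution, we show that the smallest identifying population is $2^{\Theta(n)}$. All these results concern the regime in which the number of observations tends to infinity; we do not bound the sample size or the computational cost.

The upper bound rests on two ideas. The first is arithmetic. Identifiability follows if certain matrices with rational entries have full rank, and it is enough to check this modulo a prime $q$. Modulo $q$, the base-$q$ digits of $M$ act as groups of walkers with different \emph{colors}. The second idea is combinatorial. We construct a schedule under which $O(n\log n)$ colors, each with polynomially many walkers, check all edges of an arbitrarily long sequence of graphs without being used up.

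Our problem belongs to the area of \emph{inverse problems}, in which the limits of identifiability are often severe. A well-known example is that the population sizes of a supercritical Galton--Watson process essentially allow consistent estimation of only the first two offspring moments \cite{L82}. Estimating a fixed transition matrix from aggregate counts is a classical topic \cite{BS,LJZ}, but there the individuals do not share a random environment. One trajectory of a walk in a static i.i.d.\ environment is studied in \cite{AE}. For a single walker on a hidden switching network, Sun \cite{Sun} derives detection limits, and observes that random switching between two five-cycles imitates a static complete graph. General results on hidden Markov models \cite{AMR} give generic identifiability for a fixed finite number of hidden states. Closest in spirit is the theorem of Vandermeulen and Scott \cite{VS} that a mixture with $k$ components is identified by groups of $2k-1$ conditionally independent samples. In our setting the samples would be the unobserved individual paths, and $k$ would grow exponentially with the length of the time window. We are not aware of an earlier result that identifies an arbitrary stationary graph process from population counts.

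The remainder of the paper has five sections. Section~\ref{S2} describes the model and introduces the notion of a revealing state. In Section~\ref{S3}, the core of the paper, we construct revealing states. Section~\ref{S4} turns them into estimators. In Section~\ref{S5} we prove the lower bound and the main theorem, and Section~\ref{S6} treats resampled graphs.

\section{Model and objective}\label{S2}

Let $n\ge3$, and let $\GG$ be the set of the $2^{\binom n2}$ simple undirected graphs on $V=\{1,\ldots,n\}$. For $G\in\GG$, the set $\Gamma_G(i)$ consists of $i$ and its neighbors, and $d_G(i):=|\Gamma_G(i)|$. The model has two layers.
\begin{itemize}
\item[$\circ$] {\em Graph dynamics:} $(G_t)_{t\in{\mathbb Z}}$ is a stationary ergodic $\GG$-valued process with law $\mu$, and the pairs $e$ with ${\mathbb P}(e\in G_0)>0$ form a connected graph on $V$. We write $\PP$ for the class of all such laws.
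\item[$\circ$] {\em Walker dynamics:} Given the whole graph process, $M\ge1$ walkers move independently. In step $t$, which leads from time $t-1$ to time $t$, a walker at $i$ moves to a uniformly chosen element of $\Gamma_{G_t}(i)$. The vector ${\bs M}_t=(M_{1,t},\ldots,M_{n,t})$ records the number of walkers at each vertex at time $t$.
\end{itemize}
The individual graphs $G_t$ need not be connected. Without the connectivity assumption on their union, some part of the graph might never be visited.

\begin{lemma}\label{Lstat}
For $\mu\in\PP$ the process $(G_t,{\bs M}_t)_{t\in{\mathbb Z}}$ has a unique stationary version. It is ergodic, and ${\bs M}_t$ can be realized as a function of $(G_s)_{s\le t}$ and of randomness independent of the graphs. For every count vector $m$, ${\mathbb P}({\bs M}_0=m\,|\,(G_t)_t)>0$ almost surely.
\end{lemma}
{\it Proof.} Drive the moves by i.i.d.\ uniform variables, one for each walker, step and vertex. Together with the graphs these form an ergodic sequence, because the product of an ergodic and an i.i.d.\ sequence is ergodic.

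Each edge of some spanning tree of $V$ appears infinitely often in the past, and walkers can wait. Hence almost surely there is an $s$ such that every vertex at time $0$ can be reached from every vertex at time $-s$. Given such graphs, a walker and a vertex $j$, with positive probability the uniform variables of this walker send all starting vertices to $j$. By ergodicity, such coalescing stretches occur before any given time. The position of each walker is therefore a function of the past of the driving sequence (this is coupling from the past \cite{PW}). All claims follow. \hfill$\Box$

\medskip

We observe ${\bs M}_1,\ldots,{\bs M}_T$ in stationarity and wish to recover $\mu$. We say that $M$ \emph{identifies} a subclass of $\PP$ if different laws in that subclass yield different laws of $({\bs M}_t)_t$. Thus $M$ is \emph{universal} if it identifies $\PP$.

Let $\Delta_N$ be the set of vectors in ${\mathbb N}_0^V$ with sum $N$, and let $e_i$ be the $i$-th unit vector. For $m,m'\in\Delta_N$, let $K_G(m,m')$ be the probability that $N$ walkers with counts $m$ have counts $m'$ after one step on $G$. With $z^{m'}:=\prod_j z_j^{m'_j}$, we have
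\begin{equation}\label{gf}
f_{G,m}(z):=\sum_{m'\in\Delta_N}K_G(m,m')\,z^{m'}=\prod_{i\in V}\Bigg(\frac1{d_G(i)}\sum_{j\in\Gamma_G(i)}z_j\Bigg)^{m_i}.
\end{equation}
For a \emph{word} ${\bs F}=(F_1,\ldots,F_L)\in\GG^L$ we write $\mu({\bs F}):={\mathbb P}((G_1,\ldots,G_L)={\bs F})$ and
\[K_{\bs F}(m_0,\ldots,m_L):=\prod_{t=1}^LK_{F_t}(m_{t-1},m_t),\qquad m_0,\ldots,m_L\in\Delta_M.\]
We call $m^\star\in\Delta_M$ \emph{$L$-revealing} if the functions ${\bs F}\mapsto K_{\bs F}(m^\star,m_1,\ldots,m_L)$, with $m_1,\ldots,m_L\in\Delta_M$, span all real functions on $\GG^L$. We call $m^\star$ \emph{revealing} if it is $L$-revealing for every $L$. We shall see in Section~\ref{S4} that a single revealing state makes $M$ universal.

\section{Construction of revealing states}\label{S3}

The first subsection introduces colors and gives a criterion for a state to be revealing. The second applies the criterion with one color per vertex pair. The remaining three subsections reduce the number of colors to $O(n\log n)$.

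\subsection{Auxiliary results}
Fix a prime $q>n$. By \eqref{gf}, each $K_G(m,m')$ is a rational number whose denominator is coprime to $q$, so it has a value in the field ${\mathbb F}_q$. Write
\[M=\sum_{c\ge0}N_c\,q^c,\qquad 0\le N_c<q.\]
We refer to the positions $c$ as \emph{colors}. A \emph{colored state} is a tuple ${\bs m}=(m^c)_c$ with $m^c\in\Delta_{N_c}$. Define
\[\iota({\bs m}):=\sum_cq^c\,m^c\in\Delta_M,\qquad {\bs K}_G({\bs m},\tilde{\bs m}):=\prod_cK_G(m^c,\tilde m^c).\]
The map $\iota$ is injective, as all entries of each $m^c$ are smaller than $q$. The kernel ${\bs K}_G$ describes a population with $N_c$ walkers of color $c$, in which the colors are counted separately. The next lemma is proved in the same way as Lucas' congruence for binomial coefficients \cite{Fine}.

\begin{lemma}\label{Lfrob}
For all $G\in\GG$ and all colored states ${\bs m},\tilde{\bs m}$,
\[K_G\big(\iota({\bs m}),\iota(\tilde{\bs m})\big)={\bs K}_G({\bs m},\tilde{\bs m})\quad\text{in }{\mathbb F}_q.\]
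\end{lemma}
{\it Proof.} Every polynomial $f$ over ${\mathbb F}_q$ satisfies $f(z)^q=f(z_1^q,\ldots,z_n^q)$. Hence, by \eqref{gf},
\[f_{G,\iota({\bs m})}(z)=\prod_cf_{G,m^c}(z)^{q^c}=\prod_cf_{G,m^c}\big(z_1^{q^c},\ldots,z_n^{q^c}\big)=\sum_{\tilde{\bs m}}{\bs K}_G({\bs m},\tilde{\bs m})\,z^{\iota(\tilde{\bs m})}.\]
Since $\iota$ is injective, the claim follows by comparing coefficients. \hfill$\Box$

\medskip

Any listing of the vertex pairs induces a total order on $\GG$: we put $G<H$ if the first pair on which $G$ and $H$ differ is an edge of $H$.

\begin{lemma}\label{Lcrit}
Fix such an order and a colored state ${\bs m}^\star$. Suppose that for every word ${\bs H}=(H_1,\ldots,H_L)$ there are sets ${\mathscr S}_0=\{{\bs m}^\star\},{\mathscr S}_1,\ldots,{\mathscr S}_L$ of colored states with the following property. For all $1\le t\le L$ and ${\bs m}\in{\mathscr S}_{t-1}$ there is a map $\phi:{\mathscr S}_t\to{\mathbb F}_q$ such that
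\begin{equation}\label{Phi}
\Phi(G):=\sum_{\tilde{\bs m}\in{\mathscr S}_t}\phi(\tilde{\bs m})\,{\bs K}_G({\bs m},\tilde{\bs m})\in{\mathbb F}_q
\end{equation}
is nonzero for $G=H_t$ and zero for all $G<H_t$. Then $\iota({\bs m}^\star)$ is revealing.
\end{lemma}
{\it Proof.} Order words of equal length by comparing them at the \emph{last} position where they differ. Fix ${\bs H}$, and scale each $\phi=\phi_{t,{\bs m}}$ so that $\Phi(H_t)=1$. Put $\Psi_{L,{\bs m}}:=1$ and, for ${\bs m}\in{\mathscr S}_{t-1}$,
\[\Psi_{t-1,{\bs m}}(F_t,\ldots,F_L):=\sum_{\tilde{\bs m}\in{\mathscr S}_t}\phi_{t,{\bs m}}(\tilde{\bs m})\,{\bs K}_{F_t}({\bs m},\tilde{\bs m})\,\Psi_{t,\tilde{\bs m}}(F_{t+1},\ldots,F_L).\]
By backward induction, $\Psi_{t-1,{\bs m}}$ equals $1$ at $(H_t,\ldots,H_L)$ and $0$ at all smaller words. Indeed, if $(F_{t+1},\ldots,F_L)$ is smaller than $(H_{t+1},\ldots,H_L)$, then every term vanishes. If these two words are equal, then the sum is $\Phi(F_t)$.

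As ${\bs H}$ ranges over $\GG^L$, the functions $\Psi_{0,{\bs m}^\star}$ thus form a triangular basis of the ${\mathbb F}_q$-valued functions on $\GG^L$. By Lemma~\ref{Lfrob}, they are linear combinations of the functions ${\bs F}\mapsto K_{\bs F}(\iota({\bs m}^\star),m_1,\ldots,m_L)$. The matrix formed by the latter functions therefore has a minor of order $|\GG|^L$ that is nonzero in ${\mathbb F}_q$. This minor is then a nonzero rational number. \hfill$\Box$

\medskip

The sets ${\mathscr S}_t$ may depend on the entire word ${\bs H}$, including the graphs after step $t$. We rely on this freedom in Subsection~\ref{adm}.

\subsection{One color per vertex pair}
The criterion has the following direct application.

\begin{proposition}\label{Ppairs}
If, for some prime $q>n$, the base-$q$ expansion of $M$ has at least $\binom n2$ nonzero digits, then $\Delta_M$ contains a revealing state.
\end{proposition}
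{\it Proof.} Assign to each vertex pair $e$ its own color $c$ with $N_c\ge1$. In ${\bs m}^\star$, place all walkers of this color at one endpoint of $e$, and place the walkers of unassigned colors at vertex $1$. Given ${\bs H}$, define ${\bs m}_0={\bs m}^\star,{\bs m}_1,\ldots,{\bs m}_L$ as follows. In step $t$, for each edge $e$ of $H_t$, all walkers assigned to $e$ cross to its other endpoint; all other walkers stay put. Then ${\bs K}_G({\bs m}_{t-1},{\bs m}_t)$ is a product of factors $1/d_G(i)$ if $G\supseteq H_t$, and is zero otherwise. Lemma~\ref{Lcrit} applies with ${\mathscr S}_t=\{{\bs m}_t\}$. \hfill$\Box$

\subsection{Schedule}\label{sched}
Proposition~\ref{Ppairs} requires $\log M$ to be at least of order $n^2$. To do better, we let a color that is concentrated at a vertex $v$ check many edges at $v$ at once, by sending a walker along each of them. This leaves stray walkers behind. They interfere with later checks, and they have to be collected again, whatever the later graphs are. The construction below deals with both problems.

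Split $V$ into two halves whose sizes differ by at most one, split each half in the same way, and continue down to singletons. Every vertex pair is separated by exactly one split. List the pairs by increasing size of the set whose split separates them, and use the induced order on $\GG$. For each split $\{X,Y\}$, the pairs inside $X$ and inside $Y$ then precede all pairs between $X$ and $Y$.

Each split $\{X,Y\}$ receives two \emph{teams} of colors, called $(X,Y)$ and $(Y,X)$. Team $(X,Y)$ has $2|X|+|Y|$ colors, each of which has a \emph{base} vertex. At all times, each vertex of $X$ is the base of two colors of this team, and each vertex of $Y$ is the base of one. The total number of colors in all teams is at most
\[\kappa_n:=3n\lceil\log_2n\rceil.\]
From now on we assume that at least $\kappa_n$ digits of $M$ satisfy $N_c\ge n^3$, and we form disjoint teams from these colors. We fix the initial bases once and for all. In ${\bs m}^\star$, the walkers of each team color are at its initial base, and all other walkers are at vertex $1$.

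Now fix a word ${\bs H}\in\GG^L$. In team $(X,Y)$ we keep a counter $\xi(c,j)$, initially zero, for each color $c$ of the team and each $j\in Y$. For step $t$ and a split $\{X,Y\}$, choose a maximum matching and a minimum vertex cover $C$ of the bipartite graph formed by the edges of $H_t$ between $X$ and $Y$. By K\H{o}nig's theorem \cite[Theorem 2.1.1]{D} they have the same size, so each $v\in C$ has a partner $v'$ in the matching. For each $v\in C\cap X$, put $U:=\Gamma_{H_t}(v)\cap Y$, and note that $v'\in U$. Team $(X,Y)$ then performs the following \emph{operation at $v$}.
\begin{itemize}
\item[$\circ$] Among the counters $\xi(c,j)$ with $c$ based at $v$ and $j\in U$, select a largest one. Its color is the \emph{collector}, and the other color based at $v$ is the \emph{tester}.
\item[$\circ$] For every $j\in U$, the collector's counter at $j$ is reset to zero, and the tester's counter at $j$ is raised by one.
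\item[$\circ$] The tester exchanges its base with the color of the team that is based at $v'$.
\end{itemize}
For $v\in C\cap Y$, team $(Y,X)$ does the same with the roles of $X$ and $Y$ interchanged. The operations of one step involve disjoint sets of colors. They preserve the number of bases at each vertex, and they move bases only along edges of $H_t$. Resetting a largest counter is a familiar balancing device; cf.\ \cite{DS}.

\begin{lemma}\label{Lcount}
All counters remain smaller than $n^2$.
\end{lemma}
{\it Proof.} Team $(X,Y)$ has $Q=(2|X|+|Y|)\,|Y|\le n^2$ counters. We show that, for each $0\le h\le Q$, at most $Q-h$ of them have value at least $h$. This holds initially, and it always holds for $h=0$. Consider one operation and $h\ge1$. If no counter rises from $h-1$ to $h$, then the bound for $h$ is preserved. Otherwise the selected counter had value at least $h-1$, and it is reset. Every counter that ends at $h$ or above is then one of the \emph{other} counters that started at $h-1$ or above, and there are at most $Q-(h-1)-1$ of those. Taking $h=Q$ gives the claim. \hfill$\Box$

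\subsection{Admissible states}\label{adm}
In this subsection we fix one color $c$ of a team $(X,Y)$, and write $N=N_c$. Let $b_t$ be its base at time $t$. Its walkers will be confined to $W_t:=Y\cup\{b_t\}$.

We cannot simply ask the stray walkers to stay put. Walkers of one color can exchange places, so the probability that their counts are unchanged may vanish modulo $q$. Instead we steer them towards the base along fastest routes. For $i\in W_t$, define the \emph{return time} $\rho_t(i)$ by $\rho_t(b_t):=t$ and, for $i\ne b_t$,
\[\rho_L(i):=\infty,\qquad \rho_t(i):=\min\big\{\rho_{t+1}(j):j\in\Gamma_{H_{t+1}}(i)\cap W_{t+1}\big\}\quad(t<L).\]
The minimum is over a set that contains $i$, because $i\in Y$. Observe that $\rho_t(i)>t$ for $i\ne b_t$, and that $\rho_t(j)$ is nondecreasing in $t$ for each $j\in Y$.

A \emph{mark} is a pair $(s,j)$ such that the counter $\xi(c,j)$ is raised in step $s$. Let $R_t(u)$ be the number of marks $(s,j)$ with $s\le t$ and $\rho_s(j)>u$. The set of \emph{admissible states} at time $t$ is
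\[S_t:=\bigg\{m\in\Delta_N:\ m\text{ is supported on }W_t,\ \sum_{i:\,\rho_t(i)>u}m_i\le R_t(u)\text{ for all integers }u\ge t\bigg\}.\]
In particular, $S_0=\{Ne_{b_0}\}$.

\begin{lemma}\label{Lbase}
Every $m\in S_t$ has at least $n$ walkers at $b_t$.
\end{lemma}
{\it Proof.} Taking $u=t$, we see that at most $R_t(t)$ walkers are away from $b_t$. Let $(s,j)$ be a mark, and suppose that $\xi(c,j)$ is reset in a step $r$ with $s<r\le t$. Then $c$ is a collector in step $r$, and $b_r\in\Gamma_{H_r}(j)$. Hence
\[\rho_s(j)\le\rho_{r-1}(j)\le\rho_r(b_r)=r\le t,\]
so this mark does not contribute to $R_t(t)$. The number of the remaining marks with $s\le t$ equals the value of $\sum_{j\in Y}\xi(c,j)$ at time $t$. By Lemma~\ref{Lcount}, $R_t(t)\le n(n^2-1)\le N-n$. \hfill$\Box$

\medskip

The next lemma shows that admissibility can be maintained, and that a tester can check its edges despite its stray walkers.

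\begin{lemma}\label{Lstep}
Let $1\le t\le L$ and $m\in S_{t-1}$. There is a map $\phi_c:S_t\to{\mathbb F}_q$ such that $\Phi_c(G):=\sum_{m'\in S_t}\phi_c(m')K_G(m,m')\in{\mathbb F}_q$ has the following properties.
\begin{itemize}
\item[(i)] $\Phi_c(H_t)\ne0$.
\item[(ii)] If $c$ is the tester of the operation at $v$ in step $t$, then $\Phi_c(G)=0$ for every $G$ that agrees with $H_t$ on the pairs inside $Y$ and has $U\not\subseteq\Gamma_G(v)$.
\end{itemize}
\end{lemma}
{\it Proof.} Order $W_t$ by increasing $\rho_t$, breaking ties arbitrarily, so that $b_t$ comes first. For integer vectors $a,a'$ on $W_t$ with the same sum, write $a'\preceq a$ if on every final segment of $W_t$ the sum of $a'$ is at most that of $a$. This is a partial order. Each set $\{i:\rho_t(i)>u\}$ is a final segment, so
\begin{equation}\label{down}
m'\in S_t,\quad m''\ge0,\quad m''\preceq m'\qquad\Longrightarrow\qquad m''\in S_t.
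\end{equation}
For $i\in W_{t-1}$, let $\tau(i)$ be the first element of $\Gamma_{H_t}(i)\cap W_t$. Then $\tau(b_{t-1})=b_t$, and $\rho_t(\tau(i))=\rho_{t-1}(i)$ for $i\ne b_{t-1}$. The vector $\bar m:=\sum_im_i\,e_{\tau(i)}$ therefore satisfies
\begin{equation}\label{bar}
\sum_{i:\,\rho_t(i)>u}\bar m_i=\sum_{i:\,\rho_{t-1}(i)>u}m_i\le R_{t-1}(u)\qquad(u\ge t).
\end{equation}

{\it Case 1: $c$ is not a tester in step $t$.} By \eqref{bar}, $\bar m\in S_t$. On the graph $H_t$, the only way to obtain $\bar m$ from $m$ is that each walker moves from its vertex $i$ to $\tau(i)$. Indeed, any other choice within $W_t$ raises the sum on some final segment and lowers it on none. Hence $K_{H_t}(m,\bar m)=\prod_id_{H_t}(i)^{-m_i}$, which is nonzero in ${\mathbb F}_q$. We take $\phi_c$ to be the indicator of $\bar m$.

{\it Case 2: $c$ is the tester at $v$.} Now $b_{t-1}=v$, $b_t=v'$ and $W_t=Y$. Let $G$ agree with $H_t$ inside $Y$. On setting $z_j=0$ for $j\notin Y$, the polynomial \eqref{gf} becomes $\gamma_G\,h_G\,g$, where
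\[\gamma_G:=\prod_id_G(i)^{-m_i},\qquad h_G:=\Bigg(\sum_{j\in\Gamma_G(v)\cap Y}z_j\Bigg)^{m_v},\qquad g:=\prod_{i\in Y}\Bigg(\sum_{j\in\Gamma_{H_t}(i)\cap Y}z_j\Bigg)^{m_i}.\]
The factor $g$, which describes the stray walkers, does not depend on $G$.

We write $[z^a]h$ for the coefficient of $z^a$ in $h$. By Lemma~\ref{Lbase}, $m_v\ge|U|$. Hence
\[a:=(m_v-|U|)\,e_{v'}+\sum_{j\in U}e_j\]
is nonnegative, with support $U$. If $U\not\subseteq\Gamma_G(v)$, then $[z^a]h_G=0$. Otherwise $[z^a]h_G=m_v!/\prod_ja_j!$, which is nonzero in ${\mathbb F}_q$ because $m_v<q$. It therefore suffices to express $[z^a]h_G$ as a linear combination, with weights not depending on $G$, of the coefficients $[z^{m'}](h_G\,g)$ with $m'\in S_t$.

Put $\lambda:=\sum_{i\in Y}m_i\,e_{\tau(i)}$. As in Case 1, $[z^\lambda]g=1$, and every other monomial $z^{\lambda'}$ of $g$ has $\lambda'\succ\lambda$. For any homogeneous polynomial $h$ of degree $m_v$ in $(z_j)_{j\in Y}$, and any nonnegative $a'\preceq a$, we have
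\[[z^{a'}]h=[z^{a'+\lambda}](hg)-\sum_{\lambda'\succ\lambda}[z^{\lambda'}]g\cdot[z^{a'+\lambda-\lambda'}]h.\]
Here $a'+\lambda-\lambda'\prec a'$, and exponents with a negative entry contribute zero. By induction on $\preceq$, the coefficient $[z^a]h$ is an integer combination of the coefficients $[z^{a'+\lambda}](hg)$ with $a'\ge0$ and $a'\preceq a$. The weights do not depend on $h$.

It remains to check that these exponents are admissible. We have $a+\lambda=\bar m-|U|\,e_{v'}+\sum_{j\in U}e_j$, and the marks created in step $t$ are the pairs $(t,j)$ with $j\in U$. So \eqref{bar} gives, for $u\ge t$,
\[\sum_{i:\,\rho_t(i)>u}(a+\lambda)_i\le R_{t-1}(u)+\big|\{j\in U:\rho_t(j)>u\}\big|=R_t(u).\]
Thus $a+\lambda\in S_t$, and by \eqref{down} also $a'+\lambda\in S_t$. \hfill$\Box$

\subsection{Combining the colors}
We now verify the hypothesis of Lemma~\ref{Lcrit}. Let ${\mathscr S}_t$ consist of the colored states in which each team color is admissible at time $t$ and all other walkers are at vertex $1$. Then ${\mathscr S}_0=\{{\bs m}^\star\}$. For ${\bs m}\in{\mathscr S}_{t-1}$, let $\phi$ be the product of the maps $\phi_c$ from Lemma~\ref{Lstep}. The function $\Phi$ in \eqref{Phi} is then the product of the functions $\Phi_c$ and a power of $1/d_G(1)$. In particular, $\Phi(H_t)\ne0$.

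Let $G<H_t$, and let $e$ be the first pair on which these graphs differ, so that $e$ is an edge of $H_t$ but not of $G$. Let $\{X,Y\}$ be the split that separates $e$. One endpoint $v$ of $e$ lies in the vertex cover $C$, and we name the halves so that $v\in X$. In the operation at $v$, the other endpoint of $e$ lies in $U\setminus\Gamma_G(v)$. Moreover, $G$ agrees with $H_t$ inside $Y$, because the pairs inside $Y$ precede $e$. By Lemma~\ref{Lstep}(ii), the factor of the tester at $v$ vanishes, so $\Phi(G)=0$. Lemma~\ref{Lcrit} now yields the theorem below.

\begin{theorem}\label{Trev}
If, for some prime $q$, at least $\kappa_n=3n\lceil\log_2n\rceil$ digits in the base-$q$ expansion of $M$ are at least $n^3$, then $\Delta_M$ contains a revealing state.
\end{theorem}

The condition $q>n$ is automatic here, since $q$ exceeds every digit.

\section{Method-of-moments based estimators}\label{S4}

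We return to real arithmetic, and to the actual, uncolored counts. The first subsection shows that a revealing state gives a consistent estimator of $\mu$. The second establishes asymptotic normality for Markovian dynamics.

\subsection{Consistency}
Let $m^\star$ be $L$-revealing. For each ${\bs H}\in\GG^L$, solving a finite linear system that does not involve $\mu$ gives a function $\varphi_{\bs H}:\Delta_M^L\to{\mathbb R}$ with
\[\sum_{m_1,\ldots,m_L}\varphi_{\bs H}(m_1,\ldots,m_L)\,K_{\bs F}(m^\star,m_1,\ldots,m_L)={\bs 1}\{{\bs F}={\bs H}\}\qquad({\bs F}\in\GG^L).\]
By conditioning on ${\bs M}_0$ and the graph process, we obtain
\[\theta({\bs H}):={\mathbb P}\big({\bs M}_0=m^\star,\,(G_1,\ldots,G_L)={\bs H}\big)={\mathbb E}\big[{\bs 1}\{{\bs M}_0=m^\star\}\,\varphi_{\bs H}({\bs M}_1,\ldots,{\bs M}_L)\big].\]
By Lemma~\ref{Lstat} and the ergodic theorem, $\theta({\bs H})$ is the almost sure limit of
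\[\hat\theta_T({\bs H}):=\frac1T\sum_{t=1}^{T-L}{\bs 1}\{{\bs M}_t=m^\star\}\,\varphi_{\bs H}({\bs M}_{t+1},\ldots,{\bs M}_{t+L}).\]

The event $\{{\bs M}_0=m^\star\}$ carries information about the graphs, so $\theta$ is in general not proportional to $\mu$. Assume now that $m^\star$ is revealing. We remove the bias by the classical decomposition according to the last visit. Let $A$ be the smallest $s\ge0$ with ${\bs M}_{-s}=m^\star$, which is almost surely finite by Lemma~\ref{Lstat}. For ${\bs F}\in\GG^s$ put
\[w({\bs F}):=\sum_{m_1,\ldots,m_s\ne m^\star}K_{\bs F}(m^\star,m_1,\ldots,m_s),\]
with $w=1$ for the empty word. These weights do not involve $\mu$. Write ${\bs F}{\bs H}$ for the concatenation of two words. Shifting time by $s$ gives
\[\alpha_s:={\mathbb P}\big(A=s,\,(G_1,\ldots,G_L)={\bs H}\big)=\sum_{{\bs F}\in\GG^s}w({\bs F})\,\theta({\bs F}{\bs H}),\qquad \mu({\bs H})=\sum_{s\ge0}\alpha_s.\]

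Let $\hat\alpha_{s,T}$ be obtained from $\alpha_s$ by replacing $\theta$ with $\hat\theta_T$. Let $\hat\beta_{s,T}$ be the fraction of times $t\in\{1,\ldots,T\}$ for which the last visit to $m^\star$ during $\{1,\ldots,t\}$ occurs at time $t-s$. Our estimator is
\[\hat\mu_T({\bs H}):=\sum_{s=0}^{T-1}\min\big\{\max\{\hat\alpha_{s,T},0\},\ \hat\beta_{s,T}\big\}.\]
Almost surely, $\hat\alpha_{s,T}\to\alpha_s$ and $\hat\beta_{s,T}\to{\mathbb P}(A=s)\ge\alpha_s$, so the term with index $s$ converges to $\alpha_s$. The terms with $s>r$ are nonnegative and add up to at most $1-\sum_{s\le r}\hat\beta_{s,T}$, which converges to ${\mathbb P}(A>r)$. Letting $r\to\infty$ proves the next result.

\begin{theorem}\label{Tcons}
Suppose that $\Delta_M$ contains a revealing state. Then, for every $\mu\in\PP$ and every word ${\bs H}$, we have $\hat\mu_T({\bs H})\to\mu({\bs H})$ almost surely as $T\to\infty$. In particular, $M$ is universal.
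\end{theorem}

\begin{remark}{\em
Suppose that the walkers are tracked, so that each has its own observable color. The proofs of Lemma~\ref{Lcrit} and Proposition~\ref{Ppairs} then work over ${\mathbb R}$, with one walker per vertex pair and without Lemma~\ref{Lfrob}. The argument above applies unchanged to the vector of positions. Hence $\binom n2$ tracked walkers identify $\PP$.}\hfill$\Diamond$
\end{remark}

\subsection{Asymptotic normality}
Let $\mu\in\PP$ be Markov of order $k\ge0$, with transition probabilities $\pi({\bs H},F)$ for ${\bs H}\in\GG^k$ and $F\in\GG$. The case $k=0$ is that of resampled graphs. Let $m^\star$ be $(k+1)$-revealing. By Lemma~\ref{Lstat},
\[\theta({\bs H}F)={\mathbb P}\big({\bs M}_0=m^\star,\,(G_1,\ldots,G_k)={\bs H}\big)\,\pi({\bs H},F),\]
and the first factor is positive whenever $\mu({\bs H})>0$. The bias therefore cancels in the ratio
\[\hat\pi_T({\bs H},F):=\frac{\hat\theta_T({\bs H}F)}{\sum_{F'\in\GG}\hat\theta_T({\bs H}F')}.\]
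The windows $(G_s,{\bs M}_s)_{s=t}^{t+k+1}$ form a stationary ergodic Markov chain with finitely many states, which is irreducible on its support. Up to an error $O(1/T)$, the quantities $\hat\theta_T({\bs H}F)$ are sample means of functions of this chain. The Markov chain central limit theorem \cite[Chapter 17]{MT} and the Cram\'er--Wold device show that they are jointly asymptotically normal. As in \cite{BMM}, the delta method completes the argument.

\begin{proposition}\label{Pclt}
Let $\mu\in\PP$ be Markov of order $k$, and let $m^\star$ be $(k+1)$-revealing. Then, as $T\to\infty$, the variables $\sqrt T\,\big(\hat\pi_T({\bs H},F)-\pi({\bs H},F)\big)$, with $\mu({\bs H})>0$ and $F\in\GG$, converge jointly in distribution to a zero-mean, possibly degenerate, Gaussian vector.
\end{proposition}

\section{Required population size}\label{S5}

In this section we first show that small populations cannot be universal, and then combine this with the preceding results.

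\subsection{Lower bound}
Let $\mu_p$ be the law of the resampled Erd\H{o}s--R\'enyi graph with edge probability $p$, that is, the model of \cite{BMM}.

\begin{proposition}\label{Plow}
Let $p\in(0,1)$ and $M\le2^{n/2}-1$. Then there is a law $\mu\in\PP$ with $\mu\ne\mu_p$ under which the counts have exactly the same law as under $\mu_p$. If $M\le2^{n/4}-1$, then $\mu$ can be chosen so that the graphs are i.i.d.
\end{proposition}
{\it Proof.} Put $D:=|\Delta_M|$. Since $n\ge3$, we have $D<(M+1)^{n-1}\le|\GG|$. Choose $L$ with $D^{L+1}<|\GG|^L$. If $M\le2^{n/4}-1$, then $L=1$ will do.

Each $K_{\bs F}$, with ${\bs F}\in\GG^L$, is an array of $D^{L+1}$ numbers with sum $D$. By Carath\'eodory's theorem there is a distribution $\nu$, supported on at most $D^{L+1}$ words, such that
\begin{equation}\label{cara}
\sum_{\bs F}\nu({\bs F})\,K_{\bs F}(m_0,\ldots,m_L)=\sum_{\bs F}\mu_p({\bs F})\,K_{\bs F}(m_0,\ldots,m_L)=\prod_{t=1}^L\bar K(m_{t-1},m_t).
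\end{equation}
Here $\bar K$ is the transition matrix of the counts under $\mu_p$. All its entries are positive, because the complete graph has positive probability.

Let $\mu$ be the law obtained by concatenating independent blocks with distribution $\nu$, and shifting by an offset that is uniform on $\{0,\ldots,L-1\}$. This law is stationary and ergodic. By \eqref{cara}, each transition from $Me_i$ to $Me_j$ has positive probability, so every pair is an edge with positive probability. Thus $\mu\in\PP$.

Condition on the offset. By Lemma~\ref{Lstat}, the counts up to a block boundary are independent of the later blocks. By \eqref{cara}, the counts evolve from any boundary onwards as a Markov chain with transition matrix $\bar K$. Sending the boundary to $-\infty$ shows that they form the stationary chain with this matrix, just as under $\mu_p$.

Finally, $\mu$ charges at most $L\,D^{(L+1)(k+1)}$ words of length $kL$, whereas $\mu_p$ charges all $|\GG|^{kL}$ of them. Taking $k$ large shows that $\mu\ne\mu_p$. \hfill$\Box$

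\subsection{Main result}
We can now state the main theorem. Recall that $\PP$ consists of all stationary ergodic laws whose possible edges form a connected graph, and that $\kappa_n=3n\lceil\log_2n\rceil$.

\begin{theorem}\label{Tmain}
Let $n\ge3$.
\begin{itemize}
\item[(a)] All but finitely many $M$ are universal.
\item[(b)] The smallest universal population size satisfies
\[2^{n/2}-1<M_n^\star<(2n^3)^{\kappa_n}=2^{O(n\log^2n)}.\]
\item[(c)] There is an integer $J_n\le(4n^3)^{4\kappa_n}=2^{O(n\log^2n)}$ such that, among any $J_n$ consecutive positive integers, the fraction that is not universal is at most $n^{-2n}$.
\end{itemize}
These statements remain true if universality is replaced by the stronger property that $\Delta_M$ contains a revealing state, under which Theorem~\ref{Tcons} and Proposition~\ref{Pclt} apply.
\end{theorem}
{\it Proof.} The lower bound in (b) is Proposition~\ref{Plow}. By Theorem~\ref{Tcons}, for the other claims it suffices to find revealing states.

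(a) Fix two distinct primes larger than $n$. Senge and Straus \cite{SS} proved that, for two bases whose logarithms have an irrational ratio, only finitely many positive integers have digit sums below a given bound in both bases. Hence all but finitely many $M$ have at least $\binom n2$ nonzero digits for one of our two primes, and Proposition~\ref{Ppairs} applies.

(b) By Bertrand's postulate there is a prime $q$ with $n^3<q<2n^3$. The number $M=q^{\kappa_n}-1$ has $\kappa_n$ digits equal to $q-1\ge n^3$, so Theorem~\ref{Trev} applies.

(c) Take a prime $q$ with $2n^3<q<4n^3$, and put $J_n:=q^{4\kappa_n}$. If $M$ is uniform on $J_n$ consecutive positive integers, then its lowest $4\kappa_n$ digits are independent and uniform. Each of them is at least $n^3$ with probability greater than $1/2$. By Hoeffding's inequality, the condition of Theorem~\ref{Trev} fails with probability at most $e^{-\kappa_n/2}\le n^{-2n}$. \hfill$\Box$

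\begin{remark}{\em
We do not know whether the factor $\log^2n$ can be removed. Nor do we know whether universality is monotone in $M$, since it is not clear how to remove one walker from a sequence of anonymous counts. This is why (c) allows an exceptional set.}\hfill$\Diamond$
\end{remark}

\section{Resampled graphs}\label{S6}

In this section the graphs are i.i.d., as in \cite{BMM}, but their common distribution is unknown. By Proposition~\ref{Pclt} with $k=0$, a $1$-revealing state suffices. We construct one directly over ${\mathbb R}$, which removes both the logarithmic factors and the conditions on the digits of $M$.

\begin{lemma}\label{Lsyz}
Let $k\ge1$, $r\ge0$ and $s\ge r+k$. For $a\in\{0,1\}^k$, put $\ell_a(z):=z_{k+1}+\sum_{j\le k}a_jz_j$, and let $g_a$ be a real homogeneous polynomial of degree $r$ in $z_1,\ldots,z_{k+1}$. If $\sum_a\ell_a^s\,g_a=0$, then every $g_a$ is zero.
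\end{lemma}
{\it Proof.} We use the classical duality between powers of linear forms and interpolation. Replace each $z_j$ by $\partial/\partial z_j$, and apply the resulting operator to a homogeneous polynomial $P$ of degree $s+r$. Since $\ell_a(\partial)^sR=s!\,R(a,1)$ for homogeneous $R$ of degree $s$, we obtain
\begin{equation}\label{dual}
\sum_a\big(g_a(\partial)P\big)(a,1)=0.
\end{equation}
Suppose that $g_b\ne0$, and put $P_0:=\ell_b^s\,g_b$. Then $s!\,(g_b(\partial)P_0)(b,1)=P_0(\partial)P_0>0$.

By the Chinese remainder theorem, there is a polynomial in $z_1,\ldots,z_k$ whose derivatives of orders $0,\ldots,r$ agree with those of $P_0(\,\cdot\,,1)$ at $b$ and vanish at the other points of $\{0,1\}^k$. Expand it in the basis
\[\prod_{j\le k}(z_j^2-z_j)^{\alpha_j}z_j^{\beta_j},\qquad\alpha\in{\mathbb N}_0^k,\quad\beta\in\{0,1\}^k.\]
The terms with $\sum_j\alpha_j>r$ do not affect the prescribed derivatives, and we drop them. What remains has degree at most $2r+k\le s+r$, so we can homogenize it to a polynomial $P$ of degree $s+r$. By homogeneity, all derivatives of order at most $r$ of $P-P_0$ vanish at $(b,1)$, and those of $P$ vanish at $(a,1)$ for $a\ne b$. The left-hand side of \eqref{dual} is then positive, a contradiction. \hfill$\Box$

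\medskip

Let $M\ge2^n-n-1$. Put $m_i:=2^{i-1}-1$ for $i<n$, and place the remaining $m_n\ge2^{n-1}-1$ walkers at vertex $n$. We claim that, for each $k\le n$, the polynomials
\[\prod_{i\le k}\Bigg(\sum_{j\in\Gamma_G(i)}z_j\Bigg)^{m_i},\qquad G\text{ a graph on }\{1,\ldots,k\},\]
are linearly independent. This is clear for $k=1$. Given a linear relation for $k+1$ vertices, group its terms according to the neighborhood of vertex $k+1$. Lemma~\ref{Lsyz} applies with $r=\sum_{i\le k}m_i=2^k-k-1$ and $s=m_{k+1}\ge r+k$. Hence each group vanishes after removal of its common factor $\ell_a^s$. Setting $z_{k+1}=0$ turns it into a relation for $k$ vertices, so all coefficients are zero.

By \eqref{gf}, the case $k=n$ says that $m$ is $1$-revealing. Together with Propositions~\ref{Pclt} and~\ref{Plow}, this gives our last result.

\begin{theorem}\label{Tiid}
Let $n\ge3$, and consider the class of i.i.d.\ laws in $\PP$. No $M\le2^{n/4}-1$ identifies this class. Every $M\ge2^n-n-1$ identifies it, and for such $M$ the estimator $\hat\pi_T$ of the graph distribution is strongly consistent and asymptotically normal.
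\end{theorem}

\end{document}
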